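# Deterministic Signs of Local Updates: An Exponential Lower Bound for Every Server

Claude

*Autonomous unpublished manuscript*

## Abstract

SignFed saves bandwidth in two ways: clients take several local gradient steps, and they report only the signs of the resulting update. Its convergence analysis covers a single local step. We show that, in the worst case, the combination can leave the server with almost no information. Suppose that identical, noise-free clients take a fixed number $K\ge3$ of steps of fixed size $\eta$ on an $L$-smooth non-convex objective with $n$ parameters and initial gap $\Delta$. Let $\lambda=\eta KL\le1$. Then every server, even an adaptive and randomized one, needs
$$\tfrac14\left(L\Delta/(\lambda\epsilon^2 n\ln^2n)\right)^{\lfloor c\lambda^4n\rfloor}$$
queries to reach an $\epsilon$-stationary point, where $c>0$ is an absolute constant. For constant $\lambda$, large $n$ and small $\epsilon$, this matches grid search up to a constant factor in the exponent. If clients also send $r$ fixed linear measurements of their update at full precision, the exponent is still $\lfloor c\lambda^4n/(r+1)\rfloor$. Conversely, for $\lambda\le1/4$, the signs of $O(\lambda^4n\ln(1/\lambda))$ fixed measurements restore the usual convergence rate, even if a minority of the clients is malicious.

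**Keywords:** Federated learning, sign compression, local training, query complexity, bandwidth efficiency.

## 1 Introduction

In Federated Learning, clients train a common model by sending updates to a server. Two standard techniques reduce the traffic. With *local training*, a client takes several gradient steps before it reports [4]. With *sign compression*, it reports one bit per parameter, and the server takes a majority vote [2, 3].

Kerkouche, Ács and Castelluccia [1] combine the two in a protocol called SignFed. Their experiments use between 5 and 3000 local steps. Their convergence theorem [1, Theorem 3] bounds the gradient norm by $O(1/\sqrt T)$ after $T$ rounds, but it assumes one local step.

This paper asks how far such a guarantee can be extended. A counterexample to majority vote would not settle the question. The server could use momentum, keep the whole history, or probe the clients at models of its own choice. We therefore bound what *any* server can do with the clients' messages. The relevant parameter is the *local horizon* $\lambda=\eta KL$, the product of the local learning rate, the number of local steps and the smoothness constant. We make the following contributions:

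- We prove a query lower bound for every server, for fixed $\eta$ and $K\ge3$ (Theorem 1). Its degree in $1/\epsilon^2$ is $\lfloor c\min(\lambda,1)^4n\rfloor$, whereas degree one suffices with a single local step. The clients are honest, identical and noise-free, and every stationary point of the objective is a global minimizer. Nevertheless, the server keeps receiving the same message.

- We extend the bound to clients that append $r$ linear measurements of their update, fixed in advance. For $\lambda\le1$, the rate $O(1/\sqrt T)$ requires $r+1=\Omega(\lambda^4n)$, even if the measurements are exact real numbers.

- We show that this overhead is optimal up to a factor $O(\ln(1/\lambda))$ when $\lambda\le1/4$ (Theorem 2). One bit per measurement suffices, and the server can keep using majority vote.

- We show that the exponent $\lambda^4n$ cannot be improved, beyond a constant factor, by an example in which the sign message stays constant (Proposition 1, for $\lambda\le1/4$ and $\lambda^4n\ge1$).

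**Organization:** Section 2 recalls SignFed. Section 3 presents the lower bound and the hard objective. Section 4 gives the nearly matching protocol. Section 5 discusses earlier work, and Section 6 summarizes the results and their limits. The proofs are in the Appendix.

## 2 Background

### 2.1 Federated Learning with Signs (SignFed)

A client that receives the model $x\in\mathbb R^n$ takes $K$ local steps ($T_{\mathsf{gd}}$ in [1]). With exact gradients, it computes
$$y_0=x,\qquad y_{k+1}=y_k-\eta\nabla f(y_k).$$
Its *update* is
$$U(x)=y_K-x=-\eta K\,F(x),\qquad\text{where}\quad F(x)=\frac1K\sum_{k=0}^{K-1}\nabla f(y_k).\tag{1}$$
In SignFed, each selected client sends the signs of its update, with zeros replaced by random signs. The server adds $\gamma$ times the coordinate-wise majority to the model. The private variant, DP-SignFed, adds noise to these signs before they are summed.

### 2.2 Assumptions

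We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbf 1$ for the all-ones vector. Let $\mathcal F(L,\Delta)$ be the class of functions $f:\mathbb R^n\to\mathbb R$ that have an $L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta$. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. Since $\|\cdot\|\le\|\cdot\|_1$, our lower bounds also hold for the $L_1$ criterion of [1].

As in the analysis of [1], all honest clients have the same objective. Their mini-batch gradients are unbiased given the past, and have variance at most $\tau_i^2/|\mathbb B|$ in coordinate $i$, where $|\mathbb B|$ is the batch size. The lower bound uses exact gradients, which satisfy this assumption for every $\tau$.

## 3 Lower Bound Analysis

### 3.1 Server Model

Fix $\eta$, $K$ and a matrix $A\in\mathbb R^{r\times n}$. A *query* is a model $x\in\mathbb R^n$, and its *answer* is
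$$\big(\operatorname{sgn}U(x),\ A\,U(x)\big)\in\{-1,0,1\}^n\times\mathbb R^r.$$
A *server* is any randomized algorithm that chooses its queries adaptively. It knows all the parameters and has unlimited memory and computation. It *succeeds* if at least one query is $\epsilon$-stationary. It need not know which one, and a final output counts as a query.

With $r=0$, one query simulates a round of SignFed or DP-SignFed with any number of noise-free clients. The model also covers any other rule for aggregating their signs.

### 3.2 The Lower Bound

**Theorem 1 (Lower bound for every server).** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $K\ge3$, $\eta,L,\Delta,\epsilon>0$, $r\ge0$ and $A\in\mathbb R^{r\times n}$. Put*
$$\lambda=\eta KL,\qquad s=\left\lfloor\frac{c\min(\lambda,1)^4\,n}{r+1}\right\rfloor,\qquad W=\frac{L\Delta}{\lambda\,\epsilon^2\,n\ln^2n}.$$
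*There is a distribution on $C^\infty$ functions in $\mathcal F(L,\Delta)$, all of whose stationary points are global minimizers, such that the following holds for every server making $T\ge1$ queries. With probability at least $1-2TW^{-s}$, all its answers are identical and none of its queries is $\epsilon$-stationary.*

The proof is in Appendix A.4. In particular, a server that succeeds with probability $1/2$ on every $f\in\mathcal F(L,\Delta)$ needs at least $W^s/4$ queries.

**Corollary 1.** *Let $K\ge3$. In (a) and (b), success is required with probability $1/2$ on every $f\in\mathcal F(L,\Delta)$.*

*(a) Fix $\lambda>0$ and $r=0$. For all large $n$ and $L\Delta/\epsilon^2\ge n^2$, the optimal number of queries is $(L\Delta/\epsilon^2)^{\Theta(n)}$, with constants depending only on $\lambda$.*

*(b) If $O(\epsilon^{-2d})$ queries suffice as $\epsilon\to0$, with all other parameters fixed, then $r+1>c\min(\lambda,1)^4n/(d+1)$.*

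*(c) If $c\min(\lambda,1)^4n\ge1$, then some $f\in\mathcal F(L,\Delta)$ with bounded gradient has the following property. On the whole line $\mathbb R\mathbf 1$, every coordinate of $U$ is negative and $\|\nabla f\|$ is bounded away from zero. Noise-free SignFed started at $0$ never leaves this line, whatever its step sizes.*

### 3.3 The Hard Objective

The construction combines three ideas.

First, a small ripple can deflect a local update. Add to a linear objective a sinusoidal ripple of relative slope $\rho\approx\lambda$, tuned so that a client crosses one period in its $K$ steps. The first-order effect cancels, wherever the client starts. A second-order effect remains, because the client lingers where it moves slowly. If the ripple is oblique to the gradient, the update is pushed sideways by a fraction of order $\rho^2$ of its length. We direct this push along $\mathbf 1$.

Second, we use a cross-entropy loss with hidden offsets. Each coordinate of its gradient is at least $-1/n$. The gradient has norm $\Omega(1/\sqrt s)$ unless more than $s$ logits are nearly tied for the maximum. The push is then $\Omega(\rho^2/\sqrt{sn})$ per coordinate, which makes all the signs equal when $s\ll\rho^4n$. To see anything else, the server must produce a large tie without any feedback.

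Third, the right period depends on the gradient norm, which varies with the model. We use one ripple for each narrow range of norms, and choose neighbouring ripples so that they do not interact at second order.

We now give the definition, in units where $\eta K=1$ and for $0<\lambda\le1$. Let $\rho=c_0\lambda$, where $c_0$ is a small absolute constant. For offsets $\beta\in[0,\infty)^n$, put $v=\rho^4x+\beta$ and
$$q(x)=\rho^{-4}\left[\ln\Big(\frac1n\sum_ie^{v_i}\Big)-\frac1n\sum_iv_i\right].\tag{2}$$
This function is convex and non-negative. Write
$$p_i=\frac{e^{v_i}}{\sum_le^{v_l}},\qquad a=\nabla q=p-\frac1n\mathbf 1,\qquad m=\|a\|,\qquad z=\frac{\mathbf 1}{\sqrt n}.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. For each integer $\nu$ with $m_\nu:=e^{\nu\rho^2}\ge1/n$, let
$$\chi_\nu(x)=\chi\big(\rho^{-2}\ln m(x)-\nu\big),$$
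with $\chi_\nu=0$ where $m=0$. Choose a frequency and an orientation by
$$(j_\nu,\sigma_\nu)=\begin{cases}(1,\,1)&\nu\text{ even},\\(2,\,1)&\nu\text{ odd and }K\ge5,\\(K-1,\,-1)&\nu\text{ odd and }K\in\{3,4\}.\end{cases}$$
The objective is
$$f=q-\rho\sum_\nu\frac{m_\nu^2}{2\pi j_\nu}\,\chi_\nu\cos\theta_\nu,\qquad\theta_\nu(x)=2\pi j_\nu\left(\frac{q(x)}{m_\nu^2}-\frac{\sigma_\nu\langle z,x\rangle}{m_\nu}\right).\tag{3}$$

The first two lemmas hold for every $\beta$ and every $K\ge3$, provided that $c_0$ is small enough.

**Lemma 1 (Regularity).** *The function $f$ is $C^\infty$. At every point, $\|\nabla^2f\|\le\lambda$, $\ q/2\le f\le2q$, $\ m/2\le\|\nabla f\|\le2m$, and*
$$\partial_if\ge-\frac2n+\frac{\langle\nabla f,z\rangle}{\sqrt n}\qquad\text{for all }i.\tag{4}$$

**Lemma 2 (Constant signs).** *If $m(x)\ge7/(\rho^2\sqrt n)$, then every coordinate of $U(x)$ is negative.*

**Lemma 3 (Large ties are rare).** *Let $1\le s\le n/8$ be an integer, and let the $\beta_i$ be independent exponential variables with mean $W\ln n$. For every fixed $x$, $\ \Pr[m(x)<1/\sqrt{8s}]\le W^{-s}$.*

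The proofs are in Appendices A.1–A.3.

### 3.4 How Long the Answers Can Stay Constant

**Proposition 1.** *Let $r=0$, $\lambda\le1/4$ and $b=\lceil32\lambda^4n\rceil$. There is a deterministic server making at most $\big(e(1+2048\,nL\Delta/\epsilon^2)\big)^b$ queries which, on every $f\in\mathcal F(L,\Delta)$, either succeeds or sees two different answers.*

The proof is in Appendix A.8. Suppose that $K\ge3$, that $\lambda\le1/4$, that $\lambda^4n$ exceeds a large constant, and that $L\Delta/\epsilon^2\ge n^2$. Together with Theorem 1, the proposition shows that obtaining either a stationary point or a second answer takes $(L\Delta/\epsilon^2)^{\Theta(\lambda^4n)}$ queries.

## 4 SignFed with Check Bits (CB-SignFed)

### 4.1 The CB-SignFed Protocol

The hard objective exploits updates that are concentrated on a few coordinates, which the signs do not identify. A few dense measurements correct this.

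**Lemma 4.** *For every integer $1\le S\le n$, there is a matrix $A$ with $r=O(S\ln(en/S))$ rows such that $B=\binom{I}{A}$ satisfies*
$$\frac{\sqrt S}3\,\|x\|\le\|Bx\|_1\le2\sqrt n\,\|x\|\qquad\text{for all }x\in\mathbb R^n.$$
*If $S\le9$, one can take $r=0$.*

This is a standard estimate of Kashin–Garnaev–Gluskin type [18]. A derivation is given in Appendix A.5. The protocol uses this matrix with $S=\lceil144\lambda^4n\rceil$, which is at most $n$ when $\lambda\le1/4$.

> **Algorithm 1: CB-SignFed**
>
> **Server:** Set $x_0=0$. For $t=0,\dots,T-1$:
> 1. Send $x_t$ to the selected clients.
> 2. Let $\mathbf s_t\in\{-1,1\}^{n+r}$ be the coordinate-wise majority of their messages.
> 3. Set $x_{t+1}=x_t+\gamma B^{\mathsf T}\mathbf s_t$.
>
> **Client:** Take $K$ steps of SGD from $x_t$, obtain the update $\hat U$, and send the signs of $B\hat U$.
>
> Zeros and ties are resolved at random.

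### 4.2 Convergence of CB-SignFed

The field $F$ in (1) can differ from $\nabla f$ by a relative error of order $\lambda$. The analysis uses a modified potential, for which the error is only of order $\lambda^2$.

**Lemma 5 (Potential).** *Let $f\in\mathcal F(L,\Delta)$ and $\lambda\le1/2$. Then $\|\nabla f\|\le2\|F\|$. Moreover, there is a function $V$ with $\inf f\le V\le f$ such that, for all $x$ and $u$,*
$$V(x+u)\le V(x)+\langle F(x),u\rangle+\lambda^2\|F(x)\|\,\|u\|+2L\|u\|^2.$$

**Theorem 2 (Convergence of CB-SignFed).** *Let $f\in\mathcal F(L,\Delta)$, $\lambda\le1/4$, $S=\lceil144\lambda^4n\rceil$ and $\gamma=\sqrt{\Delta/(8nLT)}$. Suppose that in each round at most a fraction $\alpha<1/2$ of the selected clients is malicious. These clients are chosen before the round's mini-batches are drawn, and they send arbitrary bits. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\sqrt{\frac nS}\left(68\sqrt{\frac{L\Delta}T}+\frac{192\,\|\tau\|}{(1-2\alpha)\sqrt{K|\mathbb B|}}\right).$$

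The proofs are in Appendices A.6 and A.7. With the batch size $|\mathbb B|=T$ used in [1], the rate is $O(1/\sqrt T)$. We do not assume symmetric noise, and we do not claim a speed-up in the number of clients.

### 4.3 Communication Overhead

A message of CB-SignFed has $n+r$ bits, where $r=O(\lambda^4n\ln(1/\lambda))$. By Corollary 1(b) with $d=1$, the rate $O(1/\sqrt T)$ requires $r+1>c\lambda^4n/2$. For $K\ge3$ and $\lambda\le1/4$, the least number $r^*$ of fixed linear measurements that allows this rate therefore satisfies
$$\tfrac c2\,\lambda^4n-1\ <\ r^*\ \le\ O\big(\lambda^4n\ln(1/\lambda)\big).$$
The lower bound allows real-valued measurements and any server. The upper bound uses one-bit measurements and majority vote.

## 5 Related Work

**Sign compression.** SignSGD and its majority vote were analysed for one local step in [2, 3], and [1] adapts that analysis. Known counterexamples rely on skewed noise or non-smoothness [5], on heterogeneous clients [6], or on composing different normalizations [7]. They concern particular update rules. Polynomial lower bounds in the $L_1$ norm are studied in [8].

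**Signs with local training.** Tang, Wang and Chang [9] obtain convergence with local steps by adding noise *before* the sign is taken. Such messages are outside our model. Yu et al. [10] apply the sign to a momentum of local updates. Their Theorem 3 (version of March 2025) states an $O(T^{-1/4})$ rate without restricting the local learning rate. With zero weight decay, their method also stays on the line of Corollary 1(c), so that statement needs such a restriction.

The closest structural work is by Charles and Rush [11]. They show that iterated gradient steps need not form a gradient field, and that federated averaging with two different clients can cycle. They do not give a query lower bound. The potential in Lemma 5 is related to the modified losses of backward error analysis [12].

**Query complexity.** With exact gradients, $\Theta(L\Delta/\epsilon^2)$ queries are optimal in high dimension [13]. Exponential bounds are classical for fixed points of general maps [14]. Our bound differs from these results and from the counterexamples above in three ways:

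- The objective is easy for gradient descent. The difficulty comes only from combining local steps with signs.
- The bound holds for every server, with identical and noise-free clients.
- Its exponent quantifies the effect of both the local horizon and the additional measurements.

**Techniques.** The deflection of a particle driven across a periodic landscape is known in physics [15]. Adding fast oscillations with slowly varying amplitudes goes back to Nash [16]. The tie estimate in Lemma 3 is the exponential-shift argument of Miller, Peng, Vladu and Xu [17]. Kashin-type frames have been used for gradient compression in [20].

## 6 Summary and Discussion

The results lead to three observations.

1. For $K\ge3$ and large $\min(\lambda,1)^4n$, no change at the server can extend the $O(1/\sqrt T)$ guarantee of [1] to local training. At a constant local horizon, the worst-case complexity is that of grid search, up to a constant factor in the exponent.
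2. For $K\ge3$ and $\lambda\le1/4$, about $\lambda^4n$ additional fixed measurements are necessary and sufficient, up to a factor $O(\ln(1/\lambda))$.
3. This repair keeps majority vote and tolerates a malicious minority.

The lower bound has several limits. The objective is tuned to $\eta$, $K$ and $A$. The bound therefore does not cover protocols that vary these between rounds, nor clients that use dithering or error feedback. Mini-batch noise may itself act as dithering. The constant $c$ is small, and we draw no conclusion about the particular networks trained in [1].

We leave open the case $K=2$ and the logarithmic gap in Section 4.3. For small $\lambda$, we also do not know whether finding a stationary point is harder than obtaining a second answer. Proposition 1 shows that a stronger lower bound would need non-constant answers.

## References

[1] R. Kerkouche, G. Ács, C. Castelluccia. Federated learning in adversarial settings. arXiv:2010.07808, 2020.

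[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[4] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[5] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes signSGD and other gradient compression schemes. ICML, 2019.

[6] X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.

[7] S. Kim, K. Ozkara, Y. Park. Optimizing large language models with chained LMOs. arXiv:2610.10975, 2026.

[8] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

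[9] Z. Tang, Y. Wang, T.-H. Chang. $z$-SignFedAvg: A unified stochastic sign-based compression for federated learning. arXiv:2302.02589, 2023.

[10] S. Yu, D. Zhou, C. Xie, A. Xu, Z. Zhang, X. Liu, S. Kar. Distributed sign momentum with local steps for training Transformers. arXiv:2411.17866, 2024.

[11] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.

[12] D. Barrett, B. Dherin. Implicit gradient regularization. ICLR, 2021.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[14] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity, 1989.

[15] M. Pelton, K. Ladavac, D. Grier. Transport and fractionation in periodic potential-energy landscapes. Physical Review E, 2004.

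[16] J. Nash. $C^1$ isometric imbeddings. Annals of Mathematics, 1954.

[17] G. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA, 2015.

[18] A. Garnaev, E. Gluskin. On widths of the Euclidean ball. Soviet Mathematics Doklady, 1984.

[19] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. Discrete & Computational Geometry, 2014.

[20] M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. Information and Inference, 2022.

## A Appendix

In A.1 and A.2, the constants in $O(\cdot)$ are absolute. They do not depend on $n$, $K$, $\beta$ or $c_0$, and $c_0$ is chosen last.

### A.1 Proof of Lemma 1

We have $\nabla^2q=\rho^4(\operatorname{diag}p-pp^{\mathsf T})$. Hence $\|\nabla^2q\|\le\rho^4$ and $\nabla^2q\,z=0$. For every unit vector $u$, we also have $|(\nabla^2q\,u)_i|\le2\rho^4p_i$.

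On three unit vectors, $\nabla^3q$ equals $\rho^8$ times a joint central moment of three random variables bounded by 1. Thus $\|\nabla^3q\|=O(\rho^8)$. Furthermore, $m\le1$ and $a\perp z$. Since $q$ is non-negative with a $\rho^4$-Lipschitz gradient, $m^2\le2\rho^4q$.

Where $m>0$, we have $\nabla\ln m=\nabla^2q\,a/m^2$. This gives $\|\nabla\ln m\|\le\rho^4/m$ and $\|\nabla^2\ln m\|=O(\rho^8/m^2)$. Therefore
$$\|\nabla\chi_\nu\|=O\Big(\frac{\rho^2}m\Big),\quad|\partial_i\chi_\nu|=O\Big(\frac{\rho^2p_i}m\Big),\quad\nabla\chi_\nu\perp z,\quad\|\nabla^2\chi_\nu\|=O\Big(\frac{\rho^4}{m^2}\Big).\tag{5}$$

Only finitely many $\chi_\nu$ are non-zero, and each vanishes near $\{m=0\}$. So $f$ is $C^\infty$. Every point lies in the support of at most two of them. Their indices are consecutive and satisfy $m_\nu=(1+O(\rho^2))m$. Consequently $|f-q|=O(\rho m^2)=O(\rho^5q)$, which gives $q/2\le f\le2q$.

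Differentiating (3), we obtain
$$\nabla f=a+\rho\sum_\nu\chi_\nu\sin\theta_\nu\,(a-\sigma_\nu m_\nu z)+E,\qquad E=-\rho\sum_\nu\frac{m_\nu^2\cos\theta_\nu}{2\pi j_\nu}\,\nabla\chi_\nu.\tag{6}$$
By (5), $\|E\|=O(\rho^3m)$, $\ |E_i|=O(\rho^3p_i)$ and $E\perp z$. In particular $\|\nabla f-a\|=O(\rho m)$, which gives the bounds on $\|\nabla f\|$.

On the support of $\chi_\nu$, we have $\|\nabla\theta_\nu\|=O(1/m)$. Differentiating (6) and using (5) then gives $\|\nabla^2f\|=O(\rho)=O(c_0\lambda)$. This is at most $\lambda$ for small $c_0$.

Finally, let $\kappa=1+\rho\sum_\nu\chi_\nu\sin\theta_\nu\in[\frac12,2]$. Since $a$ and $E$ are orthogonal to $z$, equation (6) reads
$$\partial_if=\kappa\Big(p_i-\frac1n\Big)+E_i+\frac{\langle\nabla f,z\rangle}{\sqrt n}.$$
For small $c_0$ we have $\kappa p_i+E_i\ge0$, and (4) follows. ∎

### A.2 Proof of Lemma 2

Fix $x$, and write
$$m=m(x),\quad\hat a=\frac{a(x)}m,\quad w_\nu=\chi_\nu(x),\quad\varphi_\nu=\theta_\nu(x),\quad b_\nu=\hat a-\sigma_\nu z,\quad\omega_\nu=\frac{2\pi j_\nu}K.$$
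At most two of the $w_\nu$ are non-zero, and their indices are consecutive. One of them equals 1, because the integer nearest to $\rho^{-2}\ln m$ satisfies $m_\nu\ge m/2\ge1/n$. Also $\langle b_\nu,\hat a\rangle=1$ and $\|b_\nu\|^2=2$.

*Step 1: the gradient along the local path.* By Lemma 1, $\|\nabla f(y_k)\|\le(1+\lambda/K)^k\cdot2m\le6m$ for $k\le K$. So the path stays among the points $y=x+m\xi$ with $\|\xi\|\le6$. At such a point,
$$\|a(y)-a(x)\|=O(\rho^4m),\qquad q(y)-q(x)=m^2\big(\langle\hat a,\xi\rangle+O(\rho^4)\big).$$
It follows that $\ln m(y)=\ln m+O(\rho^4)$ and $\chi_\nu(y)=w_\nu+O(\rho^2)$.

At most four indices are active at $x$ or at $y$. For these, $m_\nu=(1+O(\rho^2))m$, and hence
$$\theta_\nu(y)=\varphi_\nu+2\pi j_\nu\langle b_\nu,\xi\rangle+O(\rho^2).$$
Substituting into (6) gives
$$\frac{\nabla f(x+m\xi)}m=\hat a+\rho\,G(\xi)+O(\rho^3),\qquad G(\xi)=\sum_\nu w_\nu\sin\big(\varphi_\nu+2\pi j_\nu\langle b_\nu,\xi\rangle\big)\,b_\nu.\tag{7}$$
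Since $j_\nu\le3$, the map $G$ and its first two derivatives are $O(1)$.

*Step 2: expansion of the path.* Let $\xi_k=(y_k-x)/m$ and $\bar\xi_k=-(k/K)\hat a$. By (7), $\xi_k=\bar\xi_k+O(\rho)$. Using this estimate in (7) again gives
$$\xi_k=\bar\xi_k-\frac\rho K\sum_{l<k}G(\bar\xi_l)+O(\rho^2).$$
Here $G(\bar\xi_k)=\sum_\nu w_\nu\sin(\varphi_\nu-\omega_\nu k)\,b_\nu$. Its average over $0\le k<K$ is zero, because $K$ divides no $j_\nu$. Taylor's formula therefore yields
$$\frac1K\sum_{k<K}G(\xi_k)=-\rho\sum_{\nu,\mu}w_\nu w_\mu\,\omega_\nu\langle b_\nu,b_\mu\rangle\,\Gamma_{\nu\mu}\,b_\nu+O(\rho^2),\tag{8}$$
where
$$\Gamma_{\nu\mu}=\frac1K\sum_{k<K}\cos(\varphi_\nu-\omega_\nu k)\sum_{l<k}\sin(\varphi_\mu-\omega_\mu l).$$

*Step 3: the second-order terms.* The inner sum telescopes:
$$\sum_{l<k}\sin(\varphi-\omega l)=\frac{\cos(\varphi-\omega k+\omega/2)-\cos(\varphi+\omega/2)}{2\sin(\omega/2)}.$$
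In every case, $K$ divides neither $j_\nu$ nor $2j_\nu$. Hence $\Gamma_{\nu\nu}=\frac14\cot(\omega_\nu/2)$.

The terms of (8) with $\nu\ne\mu$ vanish:

- If $K\ge5$, then $\{j_\nu,j_\mu\}=\{1,2\}$. So $K$ does not divide $j_\nu\pm j_\mu$, and $\Gamma_{\nu\mu}=0$.
- If $K\in\{3,4\}$, then $\langle b_\nu,b_\mu\rangle=\langle\hat a-z,\hat a+z\rangle=0$.

Since $\hat a\perp z$ and $\langle b_\nu,z\rangle=-\sigma_\nu$, equations (7) and (8) give
$$\langle F(x),z\rangle=\rho^2m\left[\sum_\nu w_\nu^2\,\sigma_\nu\frac{\omega_\nu}2\cot\frac{\omega_\nu}2+O(\rho)\right].$$
If $\sigma_\nu=1$, then $0<\omega_\nu/2\le2\pi/5$, and $t\cot t>0.4$ on this interval. If $\sigma_\nu=-1$, the coefficient of $w_\nu^2$ is $\frac{2\pi}3\cot\frac\pi3$ or $\frac{3\pi}4\cot\frac\pi4$, and both exceed 1. Since $\sum_\nu w_\nu^2\ge1$, we obtain $\langle F(x),z\rangle\ge\rho^2m/3$ for small $c_0$.

*Step 4: the signs.* Averaging (4) along the local path gives, for every $i$,
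$$F_i(x)\ge-\frac2n+\frac{\rho^2m}{3\sqrt n}\ge\frac1{3n}>0.$$
Since $U(x)=-F(x)$, the lemma follows. ∎

### A.3 Proof of Lemma 3

The logits $v_i=\rho^4x_i+\beta_i$ are independent shifted exponential variables. Condition on the set $I$ of indices of the $s$ largest logits, and on the values of all the others. Let $v^*$ be the largest of those other values.

The logits in $I$ are then independent, each conditioned to exceed $v^*$. By memorylessness, each $v_i-v^*$ with $i\in I$ is a non-negative constant plus an exponential variable with mean $W\ln n$. It is at most $\ln n$ with probability at most $1/W$. Hence, except with probability at most $W^{-s}$, no more than $s$ logits lie within $\ln n$ of the maximum.

In that case the remaining logits contribute at most $e^{\max_iv_i}$ to $\sum_ie^{v_i}$. So at most $s$ coordinates carry at least half of the mass of $p$, and
$$m^2=\|p\|^2-\frac1n\ge\frac1{4s}-\frac1n\ge\frac1{8s}.\qquad∎$$

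### A.4 Proofs of Theorem 1 and Corollary 1

Take $c=c_0^4/800$. We may assume that $s\ge1$ and $W>1$, since the claim is otherwise empty. Put
$$\rho=c_0\min(\lambda,1),\qquad N=\Big\lfloor\frac n{r+1}\Big\rfloor,\qquad h=\eta K.$$
Then $N\ge n/(2(r+1))$, so $s\le\rho^4N/400$.

*The distribution.* Draw $\beta\in\mathbb R^N$ with independent exponential entries of mean $W\ln N$, conditioned on $\max_i\beta_i\le2W\ln^2N$. This event has probability at least $1-1/N\ge1/2$. Let $\tilde f$ be the function (3) in dimension $N$, and let $\tilde U$ be its update for the step size $1/K$. By Lemma 1,
$$\min\tilde f=0,\qquad\tilde f(0)\le2q(0)\le4\rho^{-4}W\ln^2N.$$
The stationary points of $\tilde f$ are the points where $m=0$. There $q=0$, so they are global minimizers.

Choose $N$ disjoint groups of $r+1$ coordinates of $\mathbb R^n$. Each group supports a unit vector in the kernel of $A$. Let $Q\in\mathbb R^{n\times N}$ have these vectors as its columns, so that $Q^{\mathsf T}Q=I$ and $AQ=0$. Define
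$$\ell=\frac{h\epsilon\rho^2\sqrt N}3,\qquad f(x)=\frac{\ell^2}h\,\tilde f\big(Q^{\mathsf T}x/\ell\big).$$
The gradient of $f$ is Lipschitz with constant $\min(\lambda,1)/h\le L$. Since $W=\Delta/(h\epsilon^2n\ln^2n)$, we also have
$$f(0)-\inf f\le\tfrac49\,h\epsilon^2NW\ln^2N\le\Delta.$$
Thus $f\in\mathcal F(L,\Delta)$, and its stationary points are global minimizers. With $\tilde x=Q^{\mathsf T}x/\ell$,
$$\nabla f(x)=\frac\ell h\,Q\nabla\tilde f(\tilde x),\qquad U(x)=\ell\,Q\,\tilde U(\tilde x).$$

*One query.* Call $x$ *good* if $m(\tilde x)\ge1/\sqrt{8s}$. By Lemma 3 and the conditioning, a fixed $x$ fails to be good with probability at most $2W^{-s}$.

At a good point, $m(\tilde x)\ge\sqrt{50}/(\rho^2\sqrt N)$. Lemma 1 then gives $\|\nabla f(x)\|\ge\sqrt{50}\,\epsilon/6>\epsilon$. By Lemma 2, every coordinate of $\tilde U(\tilde x)$ is negative. The columns of $Q$ have disjoint supports, so the answer is $(\operatorname{sgn}(-Q\mathbf 1),\,0)$. It depends neither on $x$ nor on $\beta$.

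*Adaptive queries.* Fix the server's coins. Let $x_1,\dots,x_T$ be the queries that it makes if it always receives this answer. These points do not depend on $\beta$, so all of them are good with probability at least $1-2TW^{-s}$. On that event, induction shows that they are the queries of the real execution. Averaging over the coins proves Theorem 1. ∎

*Corollary 1(a).* For large $n$, we have $W\ge(L\Delta/\epsilon^2)^{1/4}$ and $s=\Omega(n)$. This gives the lower bound. For the upper bound, a minimizer of $f(x)+\frac\epsilon2\|x\|$ is $(\epsilon/2)$-stationary and has norm at most $2\Delta/\epsilon$. Hence any $\epsilon/(2L)$-net of that ball contains an $\epsilon$-stationary point. There is such a net with at most $(1+8L\Delta/\epsilon^2)^n$ points.

*Corollary 1(b).* The bound $T\ge W^s/4$ forces $s\le d$ as $\epsilon\to0$.

*Corollary 1(c).* Use the construction with $Q=I$ and $\beta=(\ln n,0,\dots,0)$, and take $\ell$ small enough that $f(0)\le\Delta$. On the line $\mathbb R\mathbf 1$, the vector $p$ is constant and $p_1\ge1/2$. Since $\rho^4n\ge800$, we have $m^2\ge1/8\ge49/(\rho^4n)$ there. Lemmas 1 and 2 give the claim. ∎

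### A.5 Proof of Lemma 4

For $S\le9$, take $B=I$. Otherwise we use [19, Lemma 2.1]. It states that if $G$ is an $r\times n$ standard Gaussian matrix, $g$ is a standard Gaussian vector and $\mathcal S\subset\mathbb R^n$ is bounded, then
$$\mathbb E\sup_{x\in\mathcal S}\left|\frac{\|Gx\|_1}r-\sqrt{\frac2\pi}\,\|x\|\right|\le\frac4{\sqrt r}\,\mathbb E\sup_{x\in\mathcal S}|\langle g,x\rangle|.$$
For the $S$-sparse unit vectors, the last expectation is $O(\sqrt{S\ln(en/S)})$, by Gaussian concentration and a union bound over supports. So for some $r=O(S\ln(en/S))$, there is a matrix $G$ with $\frac r2\|x\|\le\|Gx\|_1\le r\|x\|$ for all $S$-sparse $x$. Put $A=\frac{2\sqrt S}{3r}G$.

Split any $x$ into $S$-sparse parts $x^0,x^1,\dots$, taking the coordinates in order of decreasing magnitude. Then $\sum_{j\ge1}\|x^j\|\le\|x\|_1/\sqrt S$. Therefore
$$\|x\|\le\frac2r\|Gx^0\|_1+\frac{\|x\|_1}{\sqrt S}\le\frac2r\|Gx\|_1+\frac{3\|x\|_1}{\sqrt S}=\frac3{\sqrt S}\,\|Bx\|_1.$$
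There are at most $2n/S$ parts, so $\|Ax\|_1\le\frac23\sqrt S\sum_j\|x^j\|\le\sqrt n\,\|x\|$. Together with $\|x\|_1\le\sqrt n\,\|x\|$, this gives the upper bound. ∎

### A.6 Proof of Lemma 5

Let $g_k=\nabla f(y_k)$. Then $\|g_k\|\le e^\lambda\|g_0\|$, and so
$$\|g_k-g_l\|\le\eta L(k-l)\,e^\lambda\|g_0\|\qquad\text{for }l\le k.\tag{9}$$
In particular $\|F-g_0\|\le\frac\lambda2e^\lambda\|g_0\|\le\frac12\|g_0\|$, which gives $\|g_0\|\le2\|F\|$.

Define
$$V(x)=\frac1K\sum_{k<K}\Big[f(y_k)+\frac\eta2\sum_{l<k}\|g_l\|^2\Big].$$
Clearly $V\ge\inf f$. Since $\eta L\le1$, step $l$ decreases $f$ by at least $\frac\eta2\|g_l\|^2$. Hence $V\le f$.

Let $y_k'$ be the local path from $x+u$, and let $d_k=\nabla f(y_k')-g_k$. Then
$$y_k'-y_k=u-\eta\sum_{l<k}d_l,\qquad\|y_k'-y_k\|\le e^\lambda\|u\|,\qquad\|d_k\|\le Le^\lambda\|u\|.$$
By smoothness, the $k$-th bracket in $V$ increases by at most
$$\langle g_k,u\rangle-\eta\sum_{l<k}\langle g_k-g_l,d_l\rangle+\frac L2\|y_k'-y_k\|^2+\frac\eta2\sum_{l<k}\|d_l\|^2.$$

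We average this over $k$. The first term gives $\langle F,u\rangle$. By (9) and $\sum_{l<k<K}(k-l)\le K^3/6$, the second gives at most
$$\tfrac16e^{2\lambda}\lambda^2\|g_0\|\,\|u\|\le\lambda^2\|F\|\,\|u\|.$$
The last two give at most $\frac L2e^{2\lambda}(1+\frac\lambda2)\|u\|^2\le2L\|u\|^2$. ∎

### A.7 Proof of Theorem 2

Condition on the history before the mini-batches of round $t$ are drawn, and write $F=F(x_t)$. Let $\hat y_k$ be the noisy path of an honest client, and let $\hat F=-\hat U/(\eta K)$. Its gradient errors are martingale differences. Hence
$$\mathbb E\|\hat y_k-y_k\|\le\eta L\sum_{l<k}\mathbb E\|\hat y_l-y_l\|+\eta\|\tau\|\sqrt{K/|\mathbb B|}.$$
Put $\zeta=\|\tau\|/\sqrt{K|\mathbb B|}$. Grönwall's inequality gives $\mathbb E\|\hat F-F\|\le e^\lambda\zeta\le2\zeta$. By Lemma 4, $\mathbb E\|B(\hat F-F)\|_1\le4\sqrt n\,\zeta$.

Consider a row $i$ with $(BF)_i\ne0$, whose correct bit is $-\operatorname{sgn}(BF)_i$. An honest client sends the wrong bit with probability at most $\mathbb E|(B(\hat F-F))_i|/|(BF)_i|$. With $M$ selected clients, the vote can be wrong only if at least $(\frac12-\alpha)M$ honest clients are wrong. We apply Markov's inequality to their number and sum over the rows. This gives
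$$\mathbb E\langle BF,\mathbf s_t\rangle\le-\|BF\|_1+\frac{16\sqrt n\,\zeta}{1-2\alpha}.$$

By Lemma 4, $\|BF\|_1\ge\frac{\sqrt S}3\|F\|$ and, by duality, $\|B^{\mathsf T}\mathbf s_t\|\le2\sqrt n$. The choice of $S$ ensures that $2\lambda^2\sqrt n\le\sqrt S/6$. Lemma 5 now yields
$$\mathbb EV(x_{t+1})\le V(x_t)-\frac{\gamma\sqrt S}6\|F\|+\frac{16\gamma\sqrt n\,\zeta}{1-2\alpha}+8L\gamma^2n.$$
Sum over $t$ and use $V(x_0)-\inf V\le\Delta$ and $\|\nabla f\|\le2\|F\|$. Substituting the value of $\gamma$ gives the theorem. ∎

### A.8 Proof of Proposition 1

The server first queries $0$ and receives a sign vector $\mathbf s$. Split the coordinates into $b$ blocks of size at most $2n/b$. Let $\mathbf s^j$ be the restriction of $\mathbf s$ to block $j$, extended by zeros. Put
$$\gamma=\frac\epsilon{128Ln},\qquad R=\Big\lfloor\frac{1024\,nL\Delta}{\epsilon^2}\Big\rfloor.$$
The server queries all points $\gamma\sum_jw_j\mathbf s^j$ with $w\in\mathbb Z_{\ge0}^b$ and $\|w\|_1\le2bR$. Including the origin, there are $\binom{2bR+b}b\le(e(2R+1))^b$ of them.

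Suppose that each of these points has answer $\mathbf s$ and that none is $\epsilon$-stationary. At such a point $x$, let $H_j$ be the $L_1$ norm of $F(x)$ on block $j$. Then
$$\langle F(x),\mathbf s^j\rangle=-H_j,\qquad\|H\|\ge\|F(x)\|>\epsilon/2.$$
Take $w_j=\lceil\sqrt b\,H_j/\|H\|\rceil$ and $u=\sum_jw_j\mathbf s^j$. Since $\|w\|\le2\sqrt b$, we have
$$\|w\|_1\le2b,\qquad\|u\|\le\sqrt{8n},\qquad\langle F(x),u\rangle\le-\sqrt b\,\|F(x)\|.$$
The choice of $b$ gives $\lambda^2\sqrt{8n}\le\sqrt b/2$. By Lemma 5,
$$V(x+\gamma u)\le V(x)-\frac{\gamma\epsilon}4+16L\gamma^2n=V(x)-\frac{\epsilon^2}{1024\,Ln}.$$

Starting from the origin, the first $R$ such moves stay within the queried set. So $R+1$ moves can be made. Together they decrease $V$ by more than $\Delta$, which is impossible. ∎
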